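\documentclass[12pt,oneside]{amsproc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Coker}{Coker}
\DeclareMathOperator{\Nrd}{Nrd}
\DeclareMathOperator{\Cl}{Cl}
\newcommand{\Zo}{\mathbb{Z}}
\newcommand{\Qo}{\mathbb{Q}}
\newcommand{\Zp}{\mathbb{Z}_{(p)}}
\newcommand{\ko}{\Bbbk}
\newcommand{\Cc}{\mathbf{C}}
\newcommand{\Fu}{\mathfrak{F}}
\newcommand{\Hr}{\tilde{H}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{probl}{Problem}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
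\newtheorem{con}[thm]{Construction}

\begin{document}

\title[Minimal cohomology computations]{Minimal cohomology computations: from posets over fields to finite categories over the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ayzenberg, Gebhart, Magai and Solomadin found how many copies of each stalk are needed to compute the cohomology of all sheaves of vector spaces on a finite poset. We extend their theorem to arbitrary finite categories and to integer coefficients, and we characterize all possible tables of multiplicities. For posets, we obtain a closed formula over every commutative ring. For a general finite category, Morse inequalities are the only restrictions over a field. Over the integers there is one further restriction: Reidemeister torsions must match at all primes. Two extra copies of each stalk in each degree always remove this obstruction, and one extra copy does not always suffice. The proofs are given in the appendices.
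\end{abstract}

\maketitle

\section{Introduction}

Much of homological algebra consists in replacing a canonical complex by one that is small enough to work with. For sheaves on a poset, and for diagrams on a category, the canonical choice goes back to Roos~\cite{Roos}. It has a summand for every chain of arrows. On a regular cell complex, one summand per cell is enough.

Ayzenberg, Gebhart, Magai and Solomadin~\cite[Appendix C]{AGMS} determined how far the reduction can go on a finite poset $S$ over a field $\ko$. The stalk at $s$ must be used at least $\dim\Hr_{k-1}(|S_{<s}|;\ko)$ times in degree $k$, and one complex attains all these bounds. They also described the posets on which each stalk can be used exactly once. The integral minimal complex in the presence of torsion was left for later work. Their construction uses the field to split homology and the order to add elements one at a time. We remove both assumptions.

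The paper has three parts.
\begin{enumerate}
\item This section and Section~\ref{secIntuition} state the results and explain the obstruction that appears in them.
\item Section~\ref{secReview} reviews earlier work, and Section~\ref{secProblems} lists what remains open.
\item Appendices~\ref{secLocal}--\ref{secSharp} contain the proofs.
\end{enumerate}

\subsection{Fundamental notions}

Throughout, $\Cc$ is a category with finitely many morphisms and $R$ is a nonzero commutative ring. A \textbf{sheaf} is a functor $D$ from $\Cc$ to $R$-modules, or equivalently a module over the category algebra $R\Cc$. Its \textbf{cohomology} is $H^k(\Cc;D)=\varprojlim^kD=\Ext^k(\bar R,D)$, where $\bar R$ is the constant sheaf. The Roos complex shows that these groups do not depend on the ring over which $D$ is considered, and that they commute with field extensions.

A \textbf{table} $\mu$ is a family of integers $\mu_k(x)\geq0$, indexed by degrees $k\geq0$ and objects $x$. Put
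\[
C^k(D)=\bigoplus\nolimits_xD(x)^{\mu_k(x)}.
\]
Following~\cite{AGMS}, a functor $\Fu$ from sheaves to cochain complexes is \textbf{concrete} with table $\mu$ if its components are the functors $C^k$. It \textbf{honestly computes cohomology} if $H^*(\Fu(D))\cong H^*(\Cc;D)$ naturally in $D$. When such a functor exists, we call $\mu$ \textbf{realizable over} $R$. The complexes need not be bounded. A table is \textbf{one-shot} if $\sum_k\mu_k(x)=1$ for all $x$.

For a finite-dimensional sheaf $V$ over a prime field, define the \textbf{defects}
\begin{equation}\label{eqDefect}
\eps_k(V)=\sum_{j=0}^k(-1)^{k-j}\bigl(\dim C^j(V)-\dim H^j(\Cc;V)\bigr).
\end{equation}
We call $\mu$ \textbf{$R$-admissible} if the Morse inequalities $\eps_k(V)\geq0$ hold for all $k$ and all simple sheaves $V$ over the prime subfields of the fields $R/\mathfrak m$, where $\mathfrak m$ runs over the maximal ideals.

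Let $\Pi(R)$ be the set of prime numbers not invertible in $R$. Let $\Zo_R\subseteq\Qo$ be obtained from $\Zo$ by inverting all other primes. There is a homomorphism $\Zo_R\to R$, and an $R$-admissible table is $\Zo_R$-admissible. We write $\Zp\subset\Qo$ for the localization of $\Zo$ at $p$.

\subsection{Overall contribution}

Blocks and their torsions, which occur in the main theorem, are defined in subsection~\ref{subsecTorsion}.

\begin{thm}\label{thmMain}
Let $\mu$ be a table on a finite category $\Cc$.
\begin{enumerate}
\item If $\mu$ is realizable over $R$, then it is $R$-admissible.
\item The converse holds if $\Cc$ is a poset. It holds for every $\Cc$ if $\Pi(R)$ is finite, in particular if $R$ contains a field.
\item Let $A\neq\Qo$ be a subring of $\Qo$, for example $\Zo$. Then $\mu$ is realizable over $A$ if and only if it is $A$-admissible and the following holds for every $n$:
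\begin{itemize}
\item[$(*_n)$] one can choose realizations over the rings $\Zp$, $p\in\Pi(A)$, which have the same torsion on each block ending in degree at most $n$.
\end{itemize}
If no block is exceptional, $(*_n)$ is the vanishing of a class $o_n(\mu)$ in a finite abelian group $\Cl_n(\mu)$.
\item For every $R$, if $\mu$ is $R$-admissible, then the table
\[
\mu_0^+(x)=\mu_0(x)+1,\qquad \mu_k^+(x)=\mu_k(x)+2\quad(k\geq1)
\]
is realizable over $R$.
\end{enumerate}
\end{thm}

The constant $2$ is optimal. In Example~\ref{exTwo}, a table with $\mu_4(x)=0$ is realizable over all fields, while every table realizable over $\Zo$ has $\mu_4(x)\geq2$.

For posets the answer is a formula. We use the convention $\Hr_{-1}(\varnothing;R)=R$.

\begin{thm}\label{thmPoset}
Let $S$ be a finite poset. Let $\beta_j(s)$ be the rank of $\Hr_j(|S_{<s}|;\Zo_R)$, and let $t_j(s)$ be the least number of generators of its torsion submodule. Put
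\[
m_k(s)=\beta_{k-1}(s)+t_{k-1}(s)+t_{k-2}(s).
\]
The tables realizable over $R$ are exactly the tables
\[
\mu_k(s)=m_k(s)+q_{k-1}(s)+q_k(s)
\]
with integers $q_k(s)\geq0$ and $q_{-1}(s)=0$. In particular, a single complex attains the least multiplicity $m_k(s)$ for all $s$ and $k$.
\end{thm}

For a field $R$, the universal coefficient theorem gives $m_k(s)=\dim\Hr_{k-1}(|S_{<s}|;R)$, which is the bound of~\cite{AGMS}. The case $R=\Zo$ is the integral version postponed there. We also extend their one-shot theorem to categories whose endomorphisms are all invertible (Corollary~\ref{corOneShot}).

\section{An intuitive introduction to the obstruction}\label{secIntuition}

\subsection{Comparing different primes}

\begin{ex}
Suppose that the only reduced homology groups of $|S_{<s}|$ are $\Hr_1=\Zo/2$ and $\Hr_2=\Zo/3$. The least multiplicities of $s$ in degrees $2,3,4$ are $(1,1,0)$ in characteristic $2$, $(0,1,1)$ in characteristic $3$, and $(1,2,1)$ over $\Zo$. So the integral answer is not the maximum of the answers over fields. What must be compared across primes is the alternating sums~\eqref{eqDefect}.
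\end{ex}

For a general category even this comparison is not enough. A module over the ring $\Zo[\End(x)]$ may be cyclic at every prime without being cyclic, as a nonprincipal ideal is. To detect this we must look at the differentials.

\begin{defin}
Let $P_x=R[\Cc(x,\cdot)]$ be the representable sheaf, and let $F_k=F_k^R=\bigoplus_xP_x^{\mu_k(x)}$. These sheaves are projective, and $\Hom(F_k,D)=C^k(D)$. A \emph{realization} of $\mu$ over $R$ is an exact sequence
\[
\cdots\xrightarrow{d_2}F_1\xrightarrow{d_1}F_0\xrightarrow{d_0}\bar R\to0.
\]
A \emph{partial realization of length} $n$ is an exact sequence $F_n\to\cdots\to F_0\to\bar R\to0$. We set $\Ker d_{-1}=\bar R$.
\end{defin}

A table is realizable exactly when it has a realization (Lemma~\ref{lemYoneda}). A realization over $\Zp$ is also regarded as one over $\Qo$.

\subsection{Blocks and torsion}\label{subsecTorsion}

Assume that $\mu$ is realizable over $\Qo$. Let $V$ be one of the finitely many simple sheaves over $\Qo$, and let $E_V=\End(V)$ be its division algebra of endomorphisms. The spaces $C^j(V)$ and $H^j(\Cc;V)$ are vector spaces over $E_V$. Fix bases in all of them.

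A realization $d$ over $\Qo$ gives $E_V$-linear differentials $\delta^j\colon C^j(V)\to C^{j+1}(V)$, and it identifies their cohomology with $H^*(\Cc;V)$. By~\eqref{eqDefect}, the rank of $\delta^j$ over $\Qo$ is $\eps_j(V)$. So the places where the differential vanishes do not depend on $d$.

\begin{defin}
Cut the sequence $C^0(V),C^1(V),\ldots$ after every degree $j$ with $\eps_j(V)=0$. The nonzero pieces $C^a(V),\ldots,C^b(V)$, where $b\leq\infty$, are called \emph{blocks}. A block is \emph{exceptional} if all its terms have dimension $1$ over $E_V$ and $E_V$ is a totally definite quaternion algebra. The latter means that $E_V\otimes_\Qo\mathbb R$ is a product of copies of Hamilton's quaternions.
\end{defin}

\begin{con}\label{conTorsion}
Let $B$ be a finite block in degrees $a,\ldots,b$ which is not exceptional. Choose a basis $\mathbf e^j$ of the image of each $\delta^j$. List $\mathbf e^{j-1}$, then cocycles representing the fixed basis of $H^j(\Cc;V)$, then preimages of $\mathbf e^j$. This list is a basis of $C^j(V)$. Let $\theta_j$ be the automorphism which sends the fixed basis to it. The \emph{torsion} of $d$ on $B$ is
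\[
\tau_B(d)=\prod_{j=a}^b\Nrd(\theta_j)^{(-1)^j},
\]
where $\Nrd$ is the reduced norm, with values in the center of $E_V$. For commutative $E_V$ it is the determinant. Other choices of cocycles and preimages change $\theta_j$ by unipotent factors. Another choice of $\mathbf e^j$ multiplies $\Nrd(\theta_j)$ and $\Nrd(\theta_{j+1})$ by the same element. Hence $\tau_B(d)$ is well defined. It is the usual Reidemeister torsion~\cite{Milnor}.

An exceptional block has one or two terms, because its inner differentials are isomorphisms. Its \emph{torsion} is defined to be the isomorphism $C^a(V)\to H^a(\Cc;V)$ in the first case, and the isomorphism $\delta^a$ in the second. In the fixed bases this is a quaternion, and we do not take its norm.
\end{con}

A realization over $\Zo$ gives local realizations with equal torsions. The content of Theorem~\ref{thmMain}(3) is the converse: local complexes need to agree in only one quantity per block. Part (4) holds because the extra stalks make all defects positive, so that no block ever ends.

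\section{Review of earlier work}\label{secReview}

\subsection{Field level}

The complex of~\cite{AGMS} corresponds to the minimal projective resolution of the constant sheaf. Tchernev and Varisco~\cite{TV} study such resolutions over categories with invertible endomorphisms, and Brown and Draganov~\cite{BD} compute minimal injective resolutions on finite posets. Musin~\cite{Musin} obtains Morse inequalities and a Morse complex from the homology of lower links. Br\"ustle, Desrochers and Leblanc~\cite{BDL} relate free presentations of the constant functor on a small category to initial subcategories. These results are stated over fields, where the obstruction studied here does not occur.

\subsection{Integral level}

The count $\beta+t+t$ is familiar from Pitcher's inequalities~\cite{Pitcher} and from minimal cell structures~\cite[\S4.C]{Hatcher}. Treating a category with invertible endomorphisms one object at a time is a standard method, see L\"uck~\cite{Luck}. Appendix~\ref{secPosets} combines these two ideas with the induction of~\cite{AGMS}, and it is elementary.

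The closest predecessor of Theorem~\ref{thmMain} is due to Swan~\cite{Swan65}. For a finite group, he proved that the Morse inequalities characterize the ranks of free resolutions of $\Zo$, with an exception for groups with periodic cohomology. The idea of testing on simple modules is his. Gruenberg and Linnell~\cite{GL} study minimal free resolutions of other lattices over finite groups. Theorem~\ref{thmMain} covers posets, groups, finite monoids and all other finite categories, whose rational algebras need not be semisimple.

\subsection{Arithmetic level}

Comparing locally isomorphic modules by reduced norms and strong approximation is the method of Eichler, Jacobinski and Fr\"ohlich, see~\cite[\S\S49, 51]{CR}. The special role of definite quaternion algebras is known from there. We apply the method to all terms of a resolution together. The step that makes this possible is Lemma~\ref{lemOrbit}.

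\section{Proposals and problems}\label{secProblems}

Our construction is an algorithm for posets. For general categories it is only an existence proof.

\begin{probl}
Construct the first $n$ differentials of an integral realization of $\mu^+$ efficiently.
\end{probl}

Outside the cases in parts (2) and (3) of Theorem~\ref{thmMain}, we determine the multiplicities only up to the additive constant $2$.

\begin{probl}
Find an exact criterion for arbitrary finite categories over rings such as $\Zo[t]$.
\end{probl}

\appendix

\section{Concrete functors and resolutions}\label{secLocal}

\subsection{Honest computations}

\begin{lem}\label{lemYoneda}
A table is realizable over $R$ if and only if it has a realization over $R$. Extension of scalars along any homomorphism $R\to R'$ preserves realizations.
\end{lem}

\begin{proof}
A realization $F$ gives the honest concrete functor $\Hom(F,\cdot)$. Conversely, by Yoneda's lemma every concrete functor is $\Hom(F,\cdot)$ for a chain complex $F$ with terms $F_k$. If it is honest, then $\Hom(H_0F,\cdot)\cong\Hom(\bar R,\cdot)$, so $H_0F\cong\bar R$. For $k>0$ and every injective sheaf $I$ we have $\Hom(H_kF,I)\cong H^k(\Cc;I)=0$. Since $H_kF$ embeds in an injective sheaf, it vanishes.

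At each object, a realization is a bounded below exact complex of free $R$-modules. Such a complex is contractible, so it stays exact after extension of scalars.
\end{proof}

Given a realization over $R$, pass to a field $\ko=R/\mathfrak m$. For a finite-dimensional sheaf $V$ over the prime subfield of $\ko$, the defect $\eps_k(V)$ is the rank of the differential on $C^k(V\otimes\ko)$, so it is nonnegative. This proves Theorem~\ref{thmMain}(1).

\subsection{Finitely many primes}

\begin{lem}\label{lemLocal}
Let $A\subseteq\Qo$ be a subring with $\Pi(A)$ finite, let $\mu$ be $A$-admissible, and let $n\geq-1$.
\begin{enumerate}
\item Every partial realization of length $n$ over $A$ extends to a realization.
\item Suppose that realizations $d,d'$ over $A$ agree in degrees at most $n$. Then there are $g_j\in\Aut(F_j)$, with $g_j=1$ for $j\leq n$, such that $d'_j=g_{j-1}d_jg_j^{-1}$ for all $j$. Here $g_{-1}=1$, and we write $d'=g\cdot d$.
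\end{enumerate}
\end{lem}

\begin{proof}
The algebra $A\Cc$ is finitely generated as a module over the semilocal ring $A$. So it is Noetherian, and its quotient by the Jacobson radical $J$ is semisimple. Its simple modules are the simple sheaves over the residue fields of $A$.

(1) Suppose that $d_0,\ldots,d_{k-1}$ are given, and put $K=\Ker d_{k-1}$. For a simple sheaf $V$, the complex
\[
0\to C^0(V)\to\cdots\to C^{k-1}(V)\to\Hom(K,V)\to0
\]
has cohomology $H^0(\Cc;V),\ldots,H^k(\Cc;V)$. Its Euler characteristic gives
\[
\dim\Hom(F_k,V)-\dim\Hom(K,V)=\eps_k(V)\geq0.
\]
Hence there is an epimorphism of semisimple modules $F_k/JF_k\to K/JK$. Lift it to a map $d_k\colon F_k\to K$. This map is onto by Nakayama's lemma.

(2) We first show that two epimorphisms $f,f'\colon F_k\to K$ differ by an automorphism of $F_k$. Modulo $J$ both split and have isomorphic kernels. So $\bar f'\bar g=\bar f$ for some automorphism $\bar g$ of $F_k/JF_k$. Since $f'(JF_k)=JK$, the map
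\[
F_k\to(F_k/JF_k)\times_{K/JK}K,\qquad y\mapsto(\bar y,f'y),
\]
is onto. By projectivity, the map $y\mapsto(\bar g\bar y,fy)$ lifts through it to an endomorphism $g$ with $f'g=f$. This $g$ is onto by Nakayama's lemma, and so it is bijective.

Now suppose that $g_0,\ldots,g_{k-1}$ are constructed. Then $g_{k-1}$ maps $\Ker d_{k-1}$ onto $\Ker d'_{k-1}$. To obtain $g_k$, apply the above to $f=g_{k-1}d_k$ and $f'=d'_k$.
\end{proof}

Taking $A=\Zo_R$ and $n=-1$, and extending scalars, proves Theorem~\ref{thmMain}(2) when $\Pi(R)$ is finite.

\section{Posets and EI-categories}\label{secPosets}

\subsection{One object at a time}

An \emph{EI-category} is a category whose endomorphisms are all invertible. We assume in addition that distinct objects are not isomorphic. Then the existence of an arrow defines a partial order on the objects.

\begin{con}
The \emph{link} $L_x$ is the nerve of the category whose objects are the arrows $y\to x$ with $y\neq x$, and whose morphisms are commutative triangles. The group $G_x=\Aut(x)$ acts on it. Let $\tilde C_*(L_x;R)$ be its augmented chain complex. For a poset $S$ we have $|L_s|=|S_{<s}|$.
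\end{con}

\begin{prop}\label{propEI}
A table $\mu$ on a finite EI-category is realizable over $R$ if and only if, for every $x$, the complex $\tilde C_{*-1}(L_x;R)$ is quasi-isomorphic over $RG_x$ to a complex of free $RG_x$-modules which has rank $\mu_k(x)$ in degree $k\geq0$ and vanishes in negative degrees.
\end{prop}

\begin{proof}
We use induction on the number of objects. Let $x$ be maximal, and let $\Cc'$ be the full subcategory on the other objects. Their links in $\Cc'$ and in $\Cc$ coincide.

The sheaf $P_x$ has stalk $RG_x$ at $x$ and vanishes elsewhere, so $\Hom(P_y,P_x)=0$ for $y\neq x$. Consider an augmented complex $F\to\bar R$ with table $\mu$. The summands $P_y$ with $y\neq x$, together with $\bar R$, form a subcomplex $F'$. The quotient is a complex $M$ of free $RG_x$-modules of ranks $\mu_k(x)$. Giving $F$ is the same as giving $F'$, $M$ and, up to the usual signs, a chain map $\phi\colon M_*\to F'(x)_{*-1}$. The augmented complex $F(x)$ is then the mapping cone of $\phi$. Thus $F$ is a realization exactly when $F'$ restricts to a realization on $\Cc'$ and $\phi$ is a quasi-isomorphism.

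Suppose that the first condition holds. On $\Cc'$, the complex $F'$ is homotopy equivalent, compatibly with augmentations, to the Roos resolution with terms $\bigoplus_{y_0\to\cdots\to y_k}P_{y_k}$. By Yoneda's lemma the maps and homotopies extend to $\Cc$. Evaluating at $x$ gives $F'(x)\simeq\tilde C_*(L_x;R)$ over $RG_x$. Finally, $M$ is free and bounded below, so a quasi-isomorphism $\phi$ exists exactly when $M$ and $F'(x)_{*-1}$ are isomorphic in the derived category.
\end{proof}

\begin{cor}[One-shot theorem]\label{corOneShot}
A finite EI-category has a one-shot table realizable over $R$ if and only if, for every $x$, the homology $\Hr_*(L_x;R)$ is concentrated in one degree and is free of rank one over $RG_x$.
\end{cor}

\begin{proof}
A complex with homology in one degree is quasi-isomorphic to that homology. Apply Proposition~\ref{propEI}.
\end{proof}

\subsection{The minimal complex of a poset}

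\begin{con}\label{conAlgorithm}
Work over the principal ideal domain $\Zo_R$, and run through $S$ in a linear order extending the partial order. At the element $s$, let $F'(s)$ be the augmented complex spanned by the generators already assigned to elements of $S_{<s}$. Compute the invariant factor decomposition of its homology. For each cyclic summand in degree $j$ do the following.
\begin{enumerate}
\item Choose a cycle $z$ generating the summand. Assign to $s$ a generator $u$ of degree $j+1$ with $du=z$.
\item If the summand has finite order $\ell$, choose $w\in F'(s)$ with $dw=\ell z$. Assign to $s$ a further generator $v$ of degree $j+2$ with $dv=\ell u-w$.
\end{enumerate}
The order complex is never formed.
\end{con}

\begin{proof}[Proof of Theorem~\ref{thmPoset}]
In the notation of the proof of Proposition~\ref{propEI}, the new generators span a complex $M$ with $dv=\ell u$, and $u\mapsto z$, $v\mapsto-w$ is the quasi-isomorphism $\phi$. By induction, $F'(s)$ computes $\Hr_*(|S_{<s}|;\Zo_R)$, and the construction realizes the table $m$. Now add $q_k(s)$ copies of $P_s\xrightarrow{1}P_s$ in degrees $k+1,k$, and extend scalars to $R$. This realizes every table in the statement.

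Conversely, let $\mu$ be $R$-admissible, and put
\[
q_k(s)=\sum_{j=0}^k(-1)^{k-j}\bigl(\mu_j(s)-m_j(s)\bigr).
\]
Then $\mu_k=m_k+q_{k-1}+q_k$, and we must show that $q_k(s)\geq0$. If $t_{k-1}(s)>0$, choose a prime $p\in\Pi(R)$ dividing all the torsion invariant factors of $\Hr_{k-1}(|S_{<s}|;\Zo_R)$, and put $\ko=\mathbb F_p$. Otherwise let $\ko$ be any residue field of $\Zo_R$.

Let $V$ be the simple sheaf with stalk $\ko$ at $s$ and zero elsewhere. Our realization of $m$ sends $V$ to $\Hom(M,\ko)$. The differential of this complex from degree $k$ to degree $k+1$ vanishes by the choice of $\ko$. So the $k$-th defect of $V$ for the table $m$ is zero. For the table $\mu$ this gives $q_k(s)=\eps_k(V)\geq0$.
\end{proof}

The second half used only admissibility, so Theorem~\ref{thmMain}(2) is now proved for posets as well.

\section{From local to global realizations}\label{secGlobal}

In this appendix $\Cc$ is any finite category, $A\neq\Qo$ is a subring of $\Qo$, and $\mu$ is $A$-admissible. The letter $p$ runs over $\Pi(A)$. By Lemma~\ref{lemLocal}, $\mu$ is realizable over each $\Zp$, and hence over $\Qo$.

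\subsection{Torsion as a complete invariant}

\begin{con}
Put $U_j=\Aut(F_j^\Qo)$, and let $U_{j,p}=\Aut(F_j^{\Zp})$ be its subgroup. For a simple sheaf $V$ over $\Qo$, an element $g_j\in U_j$ acts on $C^j(V)$ by precomposition. Denote this $E_V$-linear map by $g_j^V$.

For $g=(g_j)$, the maps $g_j^V$ form an isomorphism from the cochain complex of $g\cdot d$ to that of $d$. It induces the identity of $H^*(\Cc;V)$. So it carries the bases of Construction~\ref{conTorsion} for $g\cdot d$ to such bases for $d$. For a finite nonexceptional block $B$ in degrees $a,\ldots,b$, we get
\begin{equation}\label{eqTransform}
\tau_B(g\cdot d)=\nu_B(g)\,\tau_B(d),\qquad \nu_B(g)=\prod_{j=a}^b\Nrd(g_j^V)^{(-1)^{j+1}}.
\end{equation}

Call an automorphism of $C^j(V)$ \emph{special} if it has reduced norm $1$. When $E_V$ is a totally definite quaternion algebra and $\dim_{E_V}C^j(V)=1$, require moreover that it be the identity. Let $N_j\subseteq U_j$ consist of those $g_j$ for which every $g_j^V$ is special.
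\end{con}

\begin{lem}\label{lemOrbit}
Let $d,d'$ be realizations over $\Qo$ with the same torsion on every block ending in degree at most $n$. Then $d'=g\cdot d$ for some $g$ with $g_j\in N_j$ for all $j\leq n$.
\end{lem}

\begin{proof}
By Lemma~\ref{lemLocal}, $d'=g\cdot d$ for some $g$. We may replace $g$ by $gh$ whenever $h\cdot d=d$.

\emph{Step 1: a move between adjacent degrees.} Suppose that $\eps_j(V)>0$. Then some map $F_j\to V$ has a nonzero composite with $d_{j+1}$. Lift this map to $\pi\colon F_j\to W$, where $W$ is the projective cover of $V$. The map $\pi d_{j+1}$ is onto, because its composite with $W\to V$ is onto. Let $\sigma$ be a section of $\pi d_{j+1}$.

The maps $(\sigma,d_{j+1}\sigma)$ and $(\pi d_{j+1},\pi)$ exhibit $W\xrightarrow{1}W$, in degrees $j+1,j$, as a direct summand of the augmented complex $(F,d)$. For $\alpha\in\Aut(W)$, let $h$ act as $\alpha$ on both copies of $W$ and as the identity on the complement. Then $h\cdot d=d$.

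We have $\Hom(W,V')=0$ for simple $V'\not\cong V$. So $h_i^{V'}=1$ unless $V'\cong V$ and $i\in\{j,j+1\}$. Both $h_j^V$ and $h_{j+1}^V$ act by $\alpha$ on the $E_V$-line $\Hom(W,V)$, and trivially on a complement. Every automorphism of this line arises, since automorphisms of $V$ lift to $W$.

By Gaussian elimination, the reduced norm of an invertible matrix over $E_V$ is the reduced norm of an element of $E_V^\times$. Hence a suitable $\alpha$ makes a chosen one of $g_j^V$, $g_{j+1}^V$ have reduced norm $1$. If the chosen space is a line, we can even make the map the identity. In short, \emph{we can make either one of $g_j^V$, $g_{j+1}^V$ special, changing no maps $g_i^{V'}$ except these two.}

\emph{Step 2: sweeping a block.} Moves in different blocks do not interfere. Consider a block of $V$ in degrees $a,\ldots,b$ with $a\leq n$. If $b>n$, make $g_a^V,\ldots,g_n^V$ special in this order, each at the expense of the next.

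If $b\leq n$, choose a degree $c$ in the block where $\dim C^c(V)$ is largest. Make $g_a^V,\ldots,g_{c-1}^V$ special in increasing order, and $g_b^V,\ldots,g_{c+1}^V$ in decreasing order. It remains to see that $g_c^V$ is now special.

If the block is not exceptional, then~\eqref{eqTransform} and the equality of torsions give $\Nrd(g_c^V)=1$. This suffices by the choice of $c$. If the block is exceptional with one term, then $g_c^V$ intertwines two equal isomorphisms onto $H^c(\Cc;V)$, so it is the identity. If it is exceptional with two terms, then $d$ and $d'$ give the same isomorphism $\delta^a$, and $g_{a+1}^V\delta^a=\delta^ag_a^V$. One of $g_a^V$, $g_{a+1}^V$ is the identity, so the other is too.
\end{proof}

\subsection{Arithmetic preliminaries}

Let $\mathbb A_f$ be the ring of finite adeles of $\Qo$. We use two classical theorems about a linear algebraic group $\mathbf G$ over $\Qo$.
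\begin{enumerate}
\item \emph{Strong approximation}~\cite[\S7.1 and Thm.~7.12]{PR}. Suppose that $\mathbf G$ is a semidirect product of a unipotent group and a simply connected semisimple group, none of whose $\Qo$-simple factors has a compact group of real points. Then $\mathbf G(\Qo)$ is dense in $\mathbf G(\mathbb A_f)$.
\item \emph{Finiteness of class numbers}~\cite[Thm.~5.1]{Borel}. For every $\mathbf G$ and every open subgroup $\mathcal U\subseteq\mathbf G(\mathbb A_f)$, the set $\mathbf G(\Qo)\backslash\mathbf G(\mathbb A_f)/\mathcal U$ is finite.
\end{enumerate}

\begin{lem}\label{lemApprox}
Let $u_p\in N_j$, with $u_p=1$ for almost all $p$. Then there is $u\in N_j$ such that $uu_p^{-1}\in U_{j,p}$ for all $p$.
\end{lem}

\begin{proof}
The quotient of $\End(F_j^\Qo)$ by its radical $\mathfrak r$ is $\prod_V\End_{E_V}(C^j(V))^{\mathrm{op}}$. This quotient splits by the Wedderburn--Malcev theorem. So $N_j$ is the group of rational points of a semidirect product of the unipotent group $1+\mathfrak r$ with a product of groups $\mathrm{SL}_r(E)$, where $E$ is a division algebra. These groups are regarded as groups over $\Qo$, and they are simply connected.

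A nontrivial group $\mathrm{SL}_r(E)$ has compact real points only when $r=1$ and $E$ is a totally definite quaternion algebra. Those factors were excluded from $N_j$. So strong approximation applies. Let $\mathcal U$ be the open subgroup of adeles which preserve all $p$-adic completions of $F_j^A$. Complete $(u_p)$ to an adele by putting $1$ at the primes outside $\Pi(A)$, and take a rational point $u$ of the open set $\mathcal U\cdot(u_p)$.
\end{proof}

A \emph{lattice} is a sheaf of finitely generated free $A$-modules. Lattices $K,K'$ are \emph{locally isomorphic} if $K_{(p)}\cong K'_{(p)}$ for all $p$.

\begin{lem}\label{lemGenus}
The lattices locally isomorphic to a given lattice $K$ form finitely many isomorphism classes.
\end{lem}

\begin{proof}
Let $\mathbf G$ be the algebraic group of automorphisms of $K\otimes\Qo$. Such a lattice $K'$ embeds in $K\otimes\Qo$ so that $K'_{(p)}=u_pK_{(p)}$, where $u_p\in\mathbf G(\Qo)$ and almost all $u_p$ are $1$. Let $\mathcal U$ be the open subgroup of $\mathbf G(\mathbb A_f)$ preserving all completions of $K$. A lattice in $K\otimes\Qo$ is determined by its completions. So the double coset $\mathbf G(\Qo)(u_p)\,\mathcal U$ determines $K'$ up to isomorphism, and there are finitely many double cosets.
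\end{proof}

\subsection{Gluing}

\begin{prop}\label{propGlue}
The table $\mu$ is realizable over $A$ if and only if $(*_n)$ holds for all $n$.
\end{prop}

\begin{proof}
The localizations of a realization over $A$ satisfy every $(*_n)$.

For the converse, fix $n$ and choose realizations $d^{(p)}$ as in $(*_n)$. Let $d$ be one of them, regarded over $\Qo$. Outside a finite set $\Sigma$ of primes, the maps $d_0,\ldots,d_n$ form a partial realization over $\Zp$. Indeed, they involve finitely many denominators, and once these are inverted the relevant homology modules are finitely generated torsion modules.

For $p\in\Sigma$, Lemma~\ref{lemOrbit} gives $g^{(p)}$ with $g^{(p)}\cdot d=d^{(p)}$ and $g_j^{(p)}\in N_j$ for $j\leq n$. For $p\notin\Sigma$, put $g^{(p)}=1$. By Lemma~\ref{lemApprox}, there are $g_0,\ldots,g_n$ with $g_j(g_j^{(p)})^{-1}\in U_{j,p}$ for all $p$. In degrees at most $n$, the complex
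\[
g\cdot d=\bigl(g\,(g^{(p)})^{-1}\bigr)\cdot\bigl(g^{(p)}\cdot d\bigr)
\]
is therefore a partial realization over every $\Zp$. Its coefficients lie in $\bigcap_p\Zp=A$, and exactness is a local property. So it is a partial realization of length $n$ over $A$.

It remains to pass to infinite length. Let $\mathcal K_n$ be the set of isomorphism classes of the lattices $\Ker d_n$, taken over all partial realizations of length $n$ over $A$, and let $\mathcal K_{-1}=\{\bar A\}$. We have shown that $\mathcal K_n$ is nonempty. Its members are locally isomorphic by Lemma~\ref{lemLocal}, so it is finite by Lemma~\ref{lemGenus}.

Join $K\in\mathcal K_n$ to $K'\in\mathcal K_{n-1}$ if there is an exact sequence $0\to K\to F_n\to K'\to0$. Every member of $\mathcal K_n$ is joined to a member of $\mathcal K_{n-1}$. By K\"onig's lemma there is an infinite path through all the levels. Splicing its short exact sequences gives a realization over $A$.
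\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}(4)]
The defects of $\mu^+$ are $\eps_k(V)+\sum_x\dim V(x)$. In particular, $\mu^+$ is $R$-admissible. If $\Pi(R)$ is empty, use part (2). Otherwise put $A=\Zo_R$. As noted above, $\mu$ is realizable over $\Qo$, so its rational defects are nonnegative. Hence all defects of $\mu^+$ on simple rational sheaves are positive, and $\mu^+$ has no finite blocks. The conditions $(*_n)$ then hold for any choice of local realizations. So $\mu^+$ is realizable over $A$, and therefore over $R$.
\end{proof}

\subsection{The obstruction classes}

\begin{con}
Suppose that no block is exceptional. Let $\tau$ and $\nu$ be the families $(\tau_B)$ and $(\nu_B)$, taken over the blocks ending in degree at most $n$. Then $\nu$ is a homomorphism from $\prod_{j\leq n}U_j$ to an abelian group. Let $T$ be its image, and let $T_p$ be the image of $\prod_{j\leq n}U_{j,p}$. Each element of $T$ lies in almost all $T_p$. Put
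\[
\Cl_n(\mu)=\Coker\Bigl(T\to\bigoplus\nolimits_pT/T_p\Bigr).
\]
Choose any realizations $d$ over $\Qo$ and $d^{(p)}$ over $\Zp$. Define $o_n(\mu)$ to be the class of the family $\bigl(\tau(d^{(p)})\,\tau(d)^{-1}\bigr)_p$.
\end{con}

\begin{prop}\label{propClass}
The class $o_n(\mu)$ is well defined, and it vanishes exactly when $(*_n)$ holds. The group $\Cl_n(\mu)$ is finite.
\end{prop}

\begin{proof}
By Lemma~\ref{lemLocal}(2) and~\eqref{eqTransform}, the torsions of realizations over $\Qo$ form one coset of $T$, and those over $\Zp$ form one coset of $T_p$. For almost all $p$, the maps $d_0,\ldots,d_n$ extend to a realization over $\Zp$ by Lemma~\ref{lemLocal}(1). That realization has the same $\tau$ as $d$, by Lemma~\ref{lemLocal}(2) and~\eqref{eqTransform}. So our family lies in the direct sum, and its class does not depend on the choices. The class vanishes exactly when the cosets $T_p\,\tau(d^{(p)})$ have a common element. This is $(*_n)$.

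Every element of $\Cl_n(\mu)$ is represented by a family $(\nu(g^{(p)}))_p$ with almost all $g^{(p)}$ equal to $1$. For $j\leq n$, consider the lattice in $F_j^\Qo$ whose localizations are $g_j^{(p)}F_j^{\Zp}$. It is locally isomorphic to $F_j^A$. If a second family $h^{(p)}$ gives isomorphic lattices, then $h_j^{(p)}\in u_j\,g_j^{(p)}\,U_{j,p}$ for some $u_j\in U_j$ and all $p$. The two families then represent the same element. Finiteness follows from Lemma~\ref{lemGenus}.
\end{proof}

Propositions~\ref{propGlue} and~\ref{propClass} prove part (3), and this completes the proof of Theorem~\ref{thmMain}.

\begin{ex}
Let $\Cc$ be a finite group and $A=\Zo$. Suppose that all the sums $\mu_k-\mu_{k-1}+\cdots\pm\mu_0$ are positive. A nontrivial simple rational representation has no cohomology, so it has no finite blocks. The blocks of the trivial representation occupy disjoint degrees. They give $T=(\Qo^\times)^r$ and $T_p=(\Zp^\times)^r$, so $\Cl_n(\mu)=0$. Every such admissible table is therefore realizable, which recovers this case of Swan's theorem~\cite{Swan65}.
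\end{ex}

\section{Sharpness}\label{secSharp}

\begin{con}\label{conExamples}
Let $G$ be a finite group, and let $M=(M_5\to M_4\to M_3)$ be a complex of finitely generated free $\Zo G$-modules. There is a finite based $G$-CW complex whose reduced cellular chain complex is $M$, shifted down by one degree. To build it, start with a wedge of $2$-spheres freely permuted by $G$, and attach free orbits of $3$-cells and then of $4$-cells. The attaching maps exist because the Hurewicz map of a simply connected space is onto in degrees $2$ and $3$. By equivariant simplicial approximation, replace this space by a finite simplicial $G$-complex. Let $Y$ be its poset of faces and $r$ its dimension.

Define an EI-category $\Cc_M$ with objects $[0],\ldots,[r]$ and $x$, where $[i]$ is the chain $0<\cdots<i$. The arrows $[i]\to[j]$ and $[i]\to x$ are the strictly increasing maps to $[j]$ and to $Y$, respectively. The only arrows out of $x$ form the group $\End(x)=G$.

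The link of $[i]$ is a sphere $S^{i-1}$, so $[i]$ can be used once, in degree $i$. The link of $x$ is a subdivision of $|Y|$, so $\tilde C_{*-1}(L_x;\Zo)\simeq M$. By Proposition~\ref{propEI}, the possible multiplicities of $x$ over $R$ are the ranks of the free $RG$-complexes quasi-isomorphic to $M\otimes R$.
\end{con}

\begin{ex}[The constant $2$ is optimal]\label{exTwo}
Let $G$ be cyclic of order $23$. By Rim's theorem~\cite{Rim}, the reduced projective class group $\tilde K_0(\Zo G)$ is the ideal class group of $\Zo[e^{2\pi i/23}]$, which has order $3$. The ring $\Zo G$ is commutative, Noetherian, connected and of dimension one. Its finitely generated projective modules are therefore classified by rank and determinant. So there are rank one projective modules $P,Q$ with $P\oplus Q\cong(\Zo G)^2$ and $[P]\neq0$ in $\tilde K_0(\Zo G)$.

Put $M_5=M_4=M_3=P\oplus Q$. Let the first differential be the projection onto $P$, and the second the projection onto $Q$. Then $M$ is homotopy equivalent to the sum of $P$ in degree $3$ and $Q$ in degree $5$. For any field $\ko$, the modules $P\otimes\ko$ and $Q\otimes\ko$ are free, because $\ko G$ is Artinian. So the multiplicities $(\mu_3,\mu_4,\mu_5)(x)=(1,0,1)$ occur in a table that is realizable over every field. This table is $\Zo$-admissible.

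Now let $M'$ be a nonnegatively graded complex of finitely generated free $\Zo G$-modules with the homology of $M$. Let $B_k\subseteq M'_k$ be the boundaries. Since the homology is projective, induction on $k$ gives $M'_k\cong B_k\oplus H_k\oplus B_{k-1}$. Hence $[B_2]=0$, $[B_3]=-[P]$ and $[B_4]=[P]$. Both $B_3$ and $B_4$ are thus nonzero projective modules, and $M'_4\cong B_4\oplus B_3$ has rank at least $2$.

So every table on $\Cc_M$ that is realizable over $\Zo$ has $\mu_4(x)\geq2$. All the algebras $E_V$ are commutative here, so the example also shows that the classes $o_n(\mu)$ can be nonzero.
\end{ex}

\begin{ex}[Exceptional blocks are needed]
Let $G$ be the generalized quaternion group of order $32$. Swan~\cite{Swan62} found a nonfree module $P$ with $P\oplus\Zo G\cong(\Zo G)^2$. Let $M$ be the inclusion of $M_4=\Zo G$ in $M_3=P\oplus\Zo G$. Stably free modules over the semilocal ring $\Zp G$ are free. By Corollary~\ref{corOneShot}, the category $\Cc_M$ has a one-shot computation over every $\Zp$, hence over every field, but none over $\Zo$. By Theorem~\ref{thmPoset}, no poset behaves in this way.

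Reduced norms do not detect this failure. Choose a free generator $y_p$ of $P_{(p)}$. Together with the generator of the second summand, it gives an invertible $2\times2$ matrix over $\Zp G$. Over a semilocal ring, such a matrix is a product of elementary matrices and a matrix $\operatorname{diag}(u,1)$. After multiplying $y_p$ by a unit, we may therefore assume that all reduced norms of the matrix are $1$. Any two of the $y_p$ then differ by a unit of $\Qo G$ whose reduced norms are $1$.

Fix one integral one-shot realization $F'$ away from $x$, and one quasi-isomorphism from $P$ to $F'(x)_{*-1}$. The generators $y_p$ extend these data to local realizations which differ by automorphisms with all reduced norms $1$. If torsion were measured by reduced norms on every block, these realizations would satisfy all $(*_n)$, by~\eqref{eqTransform}. So the separate definition for exceptional blocks in Construction~\ref{conTorsion} cannot be dropped.
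\end{ex}

\end{document}
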